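# The Exact Generalization–Forgetting Frontier of Deep Linear Attention in In-Context Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt that lists several tasks asks a frozen Transformer to learn each one on arrival and to still answer it at the end. Li, Ding and Hu (2026) computed the resulting generalization and forgetting errors for one pretrained layer of masked linear attention. We determine how small these errors can be for linear attention of depth $L$ with arbitrary weights, width, heads, positional encodings and data-independent causal masks.

For $T$ Gaussian regression tasks in large dimension $d$, the optimal trade-off has a closed form. Depth enters it only through a capacity $K\sim d^p/p!$, where $p=(3^L-3)/2$. A network that generalizes must forget a fraction $(T-1)/(T-1+K)$ of the label variance, up to a vanishing error, and some network forgets no more. For every $d$ and $T$ we also find, up to an additive constant, the depth needed to make both errors small. When an old task is cued by $k$ reminder examples instead, the capacity in high dimension is asymptotic to $k^{p'}/p'!$, where $p'=\lfloor(3^L-3)/4\rfloor$.

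## 1 Introduction

In-context learning lets a model acquire a task from demonstrations while its parameters stay fixed. When a prompt holds many tasks, the same attention layers must both learn the current task and preserve the earlier ones.

Li, Ding and Hu (2026) model this situation with $T$ blocks of regression examples, each followed by a query. One of the queries is then asked again at the end. Generalization measures the quality of the first answer, and forgetting measures how much the answer changes. Their layer averages all the tasks it has seen, and they conclude that interference is inherent in standard attention.

Their formulas describe one choice of weights. The prompt itself forces neither error: with at least $d$ examples per block every task is determined, and the repeated query identifies its block. This leaves the following question open.

> **How many tasks can linear attention of a given depth both learn and retain, if everything else about it is chosen optimally?**

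Our contributions are as follows.

- **The exact frontier.** For each fixed depth we find the least value of generalization plus $\lambda$ times forgetting, including the leading constant of the capacity (Theorem 4.1). One layer has capacity $1$, and two layers have capacity about $d^3/6$.
- **The necessary depth.** For all $d$ and $T$ we determine the number of layers needed, up to an additive constant (Theorem 4.3).
- **Recall from reminders.** We solve the version in which the final query is new and $k$ examples identify its task (Theorem 4.4). One reminder suffices for an unrestricted predictor. In high dimension, two layers of any width need order $T$ reminders.

## 2 Related Work

**In-context learning with changing tasks.** One linear attention layer can perform a step of gradient descent for regression (von Oswald et al., 2023; Zhang et al., 2024). We use this estimator inside each block. Qin et al. (2026) and Dudley et al. (2026) study how to track a changing task. Li et al. (2026) is the closest work, and we use its prompt and its two metrics.

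**Lower bounds for recall.** Arora et al. (2024) show that recurrent models need a large state for associative recall. They also prove a doubly logarithmic depth bound for exact recall by data-independent gated convolutions of bounded precision (their Theorem F.4), by counting the coefficients of a polynomial. Bounding degree by depth is standard; see also Gatmiry et al. (2024). Our bounds hold for approximate, average-case recall with real weights and unlimited state, and they give the exact exponent and constant. Minimizing squared error over low-degree polynomials follows the viewpoint of Schramm and Wein (2022).

**Associative memories.** Memories with higher-order interactions store polynomially many patterns (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016). Our constructions are memories of this kind. Barnfield et al. (2026) and Giorlandino et al. (2026) find sharp thresholds for linear memories. The new ingredient here is a matching converse for all depth-$L$ networks, including those that use some tasks to cancel the crosstalk of others.

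## 3 Preliminaries

**Notation.** $\mathrm{He}_p$ is the monic Hermite polynomial, and $H_\alpha$ are the orthonormal Hermite polynomials of a standard Gaussian vector. For $k,D\ge1$ put
$$J_k(D)=\prod_{j=1}^D\Big(1+\frac{k}{2j}\Big),\qquad D^*(k,T)=\min\{D\ge1: J_k(D)\ge T\}.$$

### 3.1 Deep Masked Linear Attention

**Definition 3.1.** A *depth-$L$ network* embeds the token $z_i\in\mathbb R^{d+1}$ as $h_i=E_iz_i+e_i$. It then applies $L$ layers of the form
$$h_i\leftarrow h_i+\sum_{\text{heads}}\ \sum_{j\le i}m_{ij}\,(h_j^\top Vh_i)\,Wh_j ,$$
and predicts at position $i$ with a linear functional of $h_i$. Each head has its own matrices $V,W$ and its own real mask $m$. The width and the number of heads are arbitrary. All parameters may depend on the dimension and the layout of the prompt, but not on its contents.

The layer of Li et al. has $L=1$, one head, $h_i=z_i$ and $m_{ij}=1/i$.

### 3.2 In-Context Continual Learning

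The tasks $w_1,\dots,w_T$ and all inputs are independent $\mathcal N(0,I_d)$ vectors. This is the pretraining distribution of Li et al. with identity covariance. Block $t$ holds $M$ examples $(x_{t,i},y_{t,i})$, where $y_{t,i}=\langle w_t,x_{t,i}\rangle$, followed by a query $(q_t,0)$ with hidden label $y_t=\langle w_t,q_t\rangle$. A final query $(q,0)$ follows block $T$.

**Performance evaluation.** Let $\hat y_t$ be the prediction at the query of block $t$. Let $\hat Y_t$ be the prediction at the final query when $q=q_t$, as in the forgetting theorem of Li et al. We average their two metrics over the tasks and divide by the label variance:
$$\bar G=\frac1{dT}\sum_t\mathbb E(\hat y_t-y_t)^2,\qquad \bar F=\frac1{dT}\sum_t\mathbb E(\hat Y_t-\hat y_t)^2 .$$

## 4 Main Results

### 4.1 Generalization versus Forgetting

Networks can be run side by side, so the predictions of depth-$L$ networks form a linear space. Both errors are convex on this space. The minima of $\bar G+\lambda\bar F$ therefore describe the whole trade-off.

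**Theorem 4.1 (Exact frontier).** *Fix $L\ge1$ and $\lambda>0$, and put*
$$p=\frac{3^L-3}{2},\qquad K=\binom{d+p}{p},\qquad \Omega_s=T-1+\lambda(s-1).$$
*There is a constant $C=C(L,\lambda)$ such that, for all $d,M\ge1$ and $T\ge3$,*
$$-\frac C{\sqrt d}\ \le\ \inf(\bar G+\lambda\bar F)-\frac{\lambda}{1+\lambda}\cdot\frac1T\sum_{s=1}^T\frac{\Omega_s}{\Omega_s+K}\ \le\ \frac C{\sqrt d}+\frac{Cd}M .$$
*The infimum is over all depth-$L$ networks.*

**Corollary 4.2.** *Let $L\ge2$, $d\to\infty$, $M/d\to\infty$ and $Tp!/d^p\to\theta\in(0,\infty)$. Then*
$$\inf(\bar G+\lambda\bar F)\longrightarrow\frac\lambda{1+\lambda}\Big[1-\frac1{\lambda\theta}\log\Big(1+\frac{\lambda\theta}{1+\theta}\Big)\Big].$$
*Among sequences of networks with $\bar G\to0$, the least limiting value of $\bar F$ is $\theta/(1+\theta)$.*

The proofs are in Appendix B. We draw three conclusions.

**(1) *Depth.* One layer cannot both learn and retain, but two layers can, until $T$ reaches order $d^3$.** For $T\ll K$ and $M\gg d$, both errors vanish as $d$ grows. For $T\gg K$ the optimum tends to $\lambda/(1+\lambda)$, a value that is already attained by answering $0$ at the final query.

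**(2) *Context length.* More examples do not raise the capacity.** The lower bound is the same for every $M$, and $M\gg d$ is enough to attain it.

**(3) *Task order.* Order effects appear at the optimum, although the tasks are exchangeable.** The network we construct stores task $s$ with weight $K/(K+\Omega_s)$, which favors early tasks. In the limit of Corollary 4.2 it nevertheless forgets early tasks the most.

**Remark.** The construction needs position information. It can use the mask $1/i$ with position-dependent embeddings, or one shared embedding with freely chosen masks. With the mask $1/i$ and only additive positional encodings, it needs one extra layer (Lemma A.2).

### 4.2 The Depth Needed to Avoid Forgetting

The predictions $\hat y_t=y_t/2$ and $\hat Y_t=0$ retain nothing and give $\bar G=\bar F=1/4$. The next theorem gives the depth required to do better.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1/4)$. For all $d\ge1$, $T\ge2$ and $M\ge(d+1)/\varepsilon$, the least depth of a network with $\bar G,\bar F\le\varepsilon$ is*
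$$\log_3D^*(d,T)+O_\varepsilon(1).$$
*For $T\ge2^d$ this equals $\log_3d+\frac2d\log_3T+O_\varepsilon(1)$.*

The proof is in Appendix C.

### 4.3 Recall from Reminder Examples

A repeated query can be answered by remembering one label. To test whether a whole task is retained, replace the final query by $k$ fresh examples of task $\tau$, followed by a fresh query $(x,0)$. Let $\hat Y_\tau$ be the prediction there, and put
$$\bar R=\frac1{dT}\sum_\tau\mathbb E(\hat Y_\tau-\langle w_\tau,x\rangle)^2 .$$
The reminders alone allow error $1-k/d$. With $k=1$ and $M\ge d$, an unrestricted predictor identifies $\tau$ almost surely and has error $0$. Let $R_L(d,k,T)$ be the infimum of $\bar R$ over all $M$ and all depth-$L$ networks.

**Theorem 4.4.** *Let $k\ge1$ and $T\ge3$.*

*(a) For every $d>k$,*
$$R_L(d,k,T)\ge\Big(1-\frac kd\Big)\Big(1-\frac1T\binom{k+3^L}{k}\Big).$$

*(b) Put $p'=\lfloor(3^L-3)/4\rfloor$ and $K'=\binom{k+p'-1}{p'}$. As $d\to\infty$, every limit point of $R_L(d,k,T)$ equals*
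$$\frac{T-1}{T-1+K'}+O_L(k^{-1/2}).$$

*(c) Fix $\varepsilon\in(0,1)$. The least $L$ with $\limsup_{d\to\infty}R_L(d,k,T)\le\varepsilon$ is $\log_3D^*(k,T)+O_\varepsilon(1)$.*

The proof is in Appendix D. In high dimension, a fixed error below $1$ thus takes $\Theta(T)$ reminders at depth two and $\Theta(T^{1/6})$ at depth three. Recall from a single reminder takes $2\log_3T+O(1)$ layers.

### 4.4 Summary

The table lists the leading-order capacities.

| Cue | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| Repeated query | $1$ | $d^3/3!$ | $d^{12}/12!$ |
| $k$ reminders, $d\to\infty$ | $1$ | $k$ | $k^6/6!$ |

## 5 Conclusion

A second layer with position information removes the interference found by Li et al. for up to $o(d^3)$ tasks. At every fixed depth, forgetting returns at an explicit number of tasks, and no width, mask or training procedure postpones it.

The constructions are very wide, and we make no claim that training finds them. The lower bounds do not cover softmax attention or non-polynomial feed-forward layers.

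## References

- Arora et al. (2024). Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668.
- Baldi and Venkatesh (1987). Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.* 58.
- Barnfield, Kim, Nichani, Lee and Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- Dudley, Bi, Liu and Oymak (2026). In-context learning under regime change. arXiv:2604.16988.
- Gatmiry, Saunshi, Reddi, Jegelka and Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- Giorlandino, Goldt and Maillard (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- Krotov and Hopfield (2016). Dense associative memory for pattern recognition. *NeurIPS*.
- Li, Ding and Hu (2026). Understanding generalization and forgetting in in-context continual learning. arXiv:2605.28705.
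- Qin, Jiang and Zhu (2026). Learning to adapt: in-context learning beyond stationarity. arXiv:2604.10946.
- Schramm and Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Szegő (1939). *Orthogonal Polynomials.*
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Weyl (1939). *The Classical Groups.*
- Zhang, Frei and Bartlett (2024). Trained transformers learn linear models in-context. *JMLR* 25.

## A Useful Lemmas

**Lemma A.1 (Degree and parity).** *The prediction of a depth-$L$ network at position $i$ is a polynomial of degree at most $3^L$ in $z_1,\dots,z_i$. Each of its monomials of degree exactly $3^L$ has odd degree in $z_i$ and even degree in every other token.*

*Proof.* We prove this for every coordinate of $h_i$, by induction on depth. It holds for the embedding. A layer adds products of one coordinate of $h_i$ and two coordinates of a single $h_j$. Terms of the largest possible degree use such terms from all three factors, and the two factors from $h_j$ together are even in every token. ∎

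A *letter* at position $j$ is either $1$ or an entry of $z_j$. A *pair* is a product of two letters at the same position.

**Lemma A.2 (Realization).** *For each $i$, let $f_i$ be a linear combination of products of one letter at $i$ and at most $(3^L-1)/2$ pairs at positions $\le i$. Then one depth-$L$ network with mask $1/i$ predicts $f_i$ at every position $i$.*

*Proof.* Put $n_l=(3^l-1)/2$. We show that after $l$ layers, each product of a letter at $i$ and $n_l$ pairs at positions $\le i$ has a private coordinate. This coordinate holds the product at position $i$ and is zero elsewhere. For $l=0$ the embedding provides these coordinates.

Take a product with $n_{l+1}=3n_l+1$ pairs. Remove a pair $\zeta\zeta'$ whose position $j$ is largest, and split the other pairs into three groups of $n_l$. Attach one group to the letter at $i$, one to $\zeta$ and one to $\zeta'$. The three resulting products have private coordinates, at positions $i$, $j$ and $j$. A head that uses them as query, key and value, with scale $i$, writes their product into a new coordinate at position $i$ only.

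Shorter products are padded with pairs $1\cdot1$, and the readout forms the linear combinations. ∎

Position-dependent embeddings were used only for $l=0$. With the shared embedding $(z_i,1,0)$, first-layer masks supported on one entry make the same selection. With the mask $1/i$ and additive one-hot positions, one preliminary layer can copy each token into private coordinates.

For $u\in\mathbb R^k$, let $N_D(u)=\sum_{|\alpha|\le D}H_\alpha(u)^2$ be the reciprocal Christoffel function. The next lemma says that, to a polynomial of degree $D$, each wrong task looks like the cued one with probability $1/N_D(u)$. The proof uses the classical device of replacing a law by a discrete law with the same moments.

**Lemma A.3 (Collisions).** *Let $u_1,\dots,u_T$ be independent $\mathcal N(0,I_k)$ vectors, and let $g$ be a polynomial of degree at most $D$ in each, where $D\ge2$. Fix $u\in\mathbb R^k$, and let $\mathbb E_t$ denote expectation with $u_t$ set to $u$. For every index $s$ and every real $c$,*
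$$\mathbb E_s(g-c)^2+\sum_{t\ne s}\mathbb E_tg^2\ \ge\ c^2\big(1-N_D(u)/T\big)_+ .$$

*Proof.* Write $N=N_D(u)$. Then $N>1$, because $\mathrm{He}_1$ and $\mathrm{He}_2$ have no common zero. The polynomial
$$\psi=(N-1)^{-1/2}\sum_{1\le|\alpha|\le D}H_\alpha(u)H_\alpha$$
has mean $0$, variance $1$ and $\psi(u)=\sqrt{N-1}$. Extend $1,\psi$ to an orthonormal basis of the polynomials of degree at most $D$. The added elements vanish at $u$.

Expand $g$ in the product basis. Under each $\mathbb E_t$, a term containing an added element either vanishes or is orthogonal to all terms that contain none. Deleting these terms does not increase the left side. So we may assume that $g$ is multi-affine in the variables $\psi(u_t)$.

The left side now depends only on the first two moments of these variables. Replace them by independent variables equal to $\sqrt{N-1}$ with probability $1/N$, and to $-1/\sqrt{N-1}$ otherwise. Let $S$ be the set of indices that take the first value. Then $\mathbb E_t[\,\cdot\,]=N\,\mathbb E[\mathbf 1_{t\in S}\,\cdot\,]$, and the left side equals
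$$N\,\mathbb E\big[\mathbf 1_{s\in S}(c^2-2cg)+|S|g^2\big]\ \ge\ c^2N\,\mathbb E\big[\mathbf 1_{s\in S}(1-1/|S|)\big]=c^2\Big(1-\frac NT\,\mathbb P(S\ne\emptyset)\Big).$$
The last step uses symmetry among the indices. The left side is also nonnegative, which gives the claim. ∎

**Lemma A.4.** *Let $k,D\ge1$.*

1. *$J_k(2D)\ge e^{1/6}J_k(D)$.*
2. *For all $A,\delta>0$ there is an integer $c=c(A,\delta)$ such that $N_D(u)\le\delta J_k(cD)$ whenever $|u|^2\le Ak$.*
3. *Some polynomial $Q$ of degree $D$ has $Q(0)=1$ and $\mathbb E\,Q(|u-u'|^2/4)^2=1/J_k(D)$ for independent $u,u'\sim\mathcal N(0,I_k)$.*
4. *If $T\ge2^k$, then $D^*(k,T)=\Theta(kT^{2/k})$.*

*Proof.* Put $b=k/2$, $J=J_k$ and $\eta=bD/(b+D)\ge1/3$.

(1) Since $\log(1+b/j)\ge b/(b+j)$, we have $J(2D')\ge e^{\eta/2}J(D')$ for every $D'\ge D$.

(2) Mehler's formula states that, for $0<r<1$,
$$\sum_\alpha r^{|\alpha|}H_\alpha(u)^2=(1-r^2)^{-b}e^{r|u|^2/(1+r)}.$$
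With $r=D/(D+b)$ it gives $N_D(u)\le r^{-D}(1-r)^{-b}e^{2A\eta}$. Moreover,
$$\log\big(r^{-D}(1-r)^{-b}\big)=\int_0^D\log(1+b/x)\,dx\le1+\log(1+b)+\log J(D).$$
Since $\sum_{D<j\le4D}1/j\ge1$, we have $(1+b)J(D)\le J(4D)$. Hence $N_D(u)\le e^{1+2A\eta}J(4D)$. Each further doubling of the argument gains a factor $e^{\eta/2}$. As $\eta\ge1/3$, the number of doublings needed depends only on $A$ and $\delta$.

(3) The variable $|u-u'|^2/4$ has the Gamma law with shape $b$ and scale $1$. Its orthonormal polynomials $\pi_j$ are Laguerre polynomials, with $\pi_j(0)^2=\binom{j+b-1}{j}$ (Szegő, 1939, §5.1). These values sum over $j\le D$ to $J(D)$. Take $Q=\sum_{j\le D}\pi_j(0)\pi_j/J(D)$.

(4) The inequality used in (1) and the integral in (2) give
$$\Big(1+\frac D{b+1}\Big)^b\le J(D)\le e^b\Big(1+\frac Db\Big)^b.$$
The claim follows because $T^{1/b}\ge4>e$. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

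For an $\mathbb R^d$-valued function of independent Gaussian vectors, write $\|f\|^2=\mathbb E|f|^2/d$. For a polynomial $\Phi(q;q_1,\dots,q_T)$, write $\Phi^{(t)}$ for the result of setting $q=q_t$. Put $\mu=\lambda/(1+\lambda)$. Implied constants depend only on $L$ and $\lambda$.

### B.1 The cost of storing one task

**Lemma B.1.** *Let $\Phi$ be an $\mathbb R^d$-valued polynomial of degree at most $2p+1$ whose monomials of degree $2p+1$ are even in each of $q_1,\dots,q_T$. Fix $s$. Let $1\le\omega_t\le1+\lambda$ for $t\ne s$, and put $\Omega=\sum_{t\ne s}\omega_t$. Then*
$$\mathcal E:=\|\Phi^{(s)}-q_s\|^2+\sum_{t\ne s}\omega_t\|\Phi^{(t)}\|^2\ \ge\ \frac{\Omega}{\Omega+K}-O(d^{-1/2}).$$

*Proof.* Relabel so that $s=1$. Put
$$a=\mathbb E\langle\Phi^{(1)},q_1\rangle/d,\qquad \mathcal N=\sum_{t\neq1}\omega_t\|\Phi^{(t)}\|^2 .$$
Since $\|q_1\|=1$, we have $(1-a)^2\le\mathcal E-\mathcal N$.

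**Step 1: two cues agree when their queries coincide.** Define
$$A_0=\mathbb E[\Phi^{(1)}\mid q_1],\qquad A_t=\mathbb E[\Phi^{(1)}\mid q_1,q_t]-A_0,\qquad B_t=\mathbb E[\Phi^{(t)}\mid q_1,q_t].$$
The $A_t$ are mutually orthogonal projections of $\Phi^{(1)}-q_1$, so $\sum_{t\ne1}\|A_t\|^2\le\mathcal E$. Also $\|B_t\|\le\|\Phi^{(t)}\|$.

Average $\Phi$ over the $q_j$ with $j\notin\{1,t\}$, keeping $q$ free. Setting $q=q_1$ in the result gives $A_0+A_t$, and setting $q=q_t$ gives $B_t$. These two polynomials therefore agree on the diagonal $q_t=q_1$.

For a polynomial $f(q_1,q_t)$, define $\ell(f)=\mathbb E\langle f(u,u),u\rangle/d$ with $u\sim\mathcal N(0,I_d)$. Since $\ell(A_0)=a$,
$$a=\ell(B_t)-\ell(A_t)\qquad(t\ne1).\tag{1}$$

**Step 2: the norm of $\ell$.** Decompose $f$ by its Hermite degrees $(i,j)$ in $(q_1,q_t)$. Let $e_c$ be the $c$-th unit multi-index. The moment $\mathbb E[H_\alpha(u)H_\beta(u)u_c]$ equals $\sqrt{\alpha_c+1}$ if $\beta=\alpha+e_c$. It is symmetric in $\alpha,\beta$ and vanishes unless $\beta=\alpha\pm e_c$. So $\ell$ vanishes on the component $(i,j)$ unless $|i-j|=1$. On each of the components $(j,j+1)$ and $(j+1,j)$, its squared norm is
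$$\frac1d\sum_{|\alpha|=j}\sum_{c=1}^d(\alpha_c+1)=\binom{d+j}{j}.$$
The components with $j<p$ contribute a total of $2\binom{d+p}{p-1}=\rho^2K$, where $\rho^2=2p/(d+1)$.

Let $n$ be the even member of $\{p,p+1\}$ and $n'$ the odd member. The Hermite terms of degree $2p+1$ have the same multi-indices as the monomials of that degree. Averaging over a variable lowers the degree of each monomial that contains it. Hence the terms of degree $2p+1$ in $B_t$ are even in $q_1$, and those in $A_t$ are even in $q_t$. Each polynomial thus has at most one of the two components with $j=p$.

Let $U_t$ be the $(n',n)$ component of $A_t$. We obtain
$$|\ell(B_t)|\le(1+\rho)\sqrt K\,\|B_t\|,\qquad|\ell(A_t)|\le\sqrt K\,\big(\rho\|A_t\|+\|U_t\|\big).\tag{2}$$

**Step 3: $U_t$ also causes errors under every third cue.** If $p=0$, then $n=0$ and $U_t=0$, because $A_t$ has mean zero in $q_t$. Suppose $p\ge1$, so that $n\ge1$.

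Take distinct $t,r\ne1$. Average $\Phi$ over the $q_j$ with $j\notin\{1,t,r\}$, and keep the part of Hermite degree $n$ in $q_t$. Call the result $\Theta(q;q_1,q_t,q_r)$, and set
$$C_{tr}=\Theta|_{q=q_r},\qquad C'_{tr}=\Theta|_{q=q_1}-\mathbb E_{q_r}\big[\Theta|_{q=q_1}\big].$$

For fixed $r$, the $C_{tr}$ are mutually orthogonal projections of $\Phi^{(r)}$. The polynomial $C'_{tr}$ consists of Hermite terms of $\Phi^{(1)}-q_1$ that involve, apart from $q_1$, exactly the variables $q_t$ and $q_r$. Each such term occurs for at most two ordered pairs $(t,r)$. Therefore
$$\sum_{t\ne r}\|C_{tr}-C'_{tr}\|^2\le2\sum_{r\ne1}\|\Phi^{(r)}\|^2+4\|\Phi^{(1)}-q_1\|^2\le4\mathcal E .$$

Setting $q_r=q_1$ in $C_{tr}-C'_{tr}$ leaves $\mathbb E_{q_r}[\Theta|_{q=q_1}]$. This is the part of $A_t$ of Hermite degree $n$ in $q_t$, and its part of Hermite degree $n'$ in $q_1$ is $U_t$.

Every product $H_\alpha(q_1)H_\beta(q_r)$ that occurs in $C_{tr}-C'_{tr}$ has $|\alpha|+|\beta|\le 2p+1-n=n'$. After the substitution, its part of Hermite degree $n'$ is
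$$\binom{\alpha+\beta}{\alpha}^{1/2}H_{\alpha+\beta}(q_1)\quad\text{if }|\alpha|+|\beta|=n',\qquad\text{and }0\text{ otherwise}.\tag{3}$$
Since $\sum_{\alpha\le\gamma}\binom\gamma\alpha=2^{|\gamma|}$, Cauchy–Schwarz gives $\|U_t\|^2\le2^{n'}\|C_{tr}-C'_{tr}\|^2$. Summing over $t$ and the $T-2$ choices of $r$,
$$\sum_{t\ne1}\|U_t\|^2\le\frac{2^{p+3}}{T-2}\,\mathcal E.\tag{4}$$

**Step 4: combining the bounds.** Average (1) with weights $\omega_t/\Omega$. Apply (2), (4) and Cauchy–Schwarz, using $\sum_t\omega_t^2\le(1+\lambda)\Omega$. This gives
$$|a|\le\sqrt{K/\Omega}\,\big(\sqrt{\mathcal N}+\delta\sqrt{\mathcal E}\big),\qquad\delta=\sqrt{1+\lambda}\,\Big(2\rho+\sqrt{\tfrac{2^{p+3}}{T-2}}\Big).$$
If $p=0$, we may take $\delta=0$. It follows that
$$1\le\sqrt{\mathcal E-\mathcal N}+|a|\le(1+\delta)\sqrt{(1+K/\Omega)\,\mathcal E},$$
so $\mathcal E\ge(1-2\delta)\,\Omega/(\Omega+K)$.

For $p\ge1$ we have $K\ge d$, and hence $\Omega/(\Omega+K)\le\min\{1,\sqrt{(1+\lambda)T/d}\}$. Thus $\delta\,\Omega/(\Omega+K)=O(d^{-1/2})$ uniformly in $T\ge3$. ∎

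### B.2 Lower bound

Let $\hat Y$ be the final prediction, regarded as a polynomial in the tokens. Define
$$\Phi_s(q;q_1,\dots,q_T)=\mathbb E[w_s\hat Y],$$
where the expectation is over the tasks and examples only. A monomial of degree at most one in the examples contributes nothing, since $w_s$, $w_sx_{t,i}^\top$ and $w_sy_{t,i}$ all have mean zero. So $\Phi_s$ has degree at most $3^L-2=2p+1$. Its terms of that degree come from monomials of degree $3^L$. By Lemma A.1, $\Phi_s$ satisfies the hypothesis of Lemma B.1.

Put $\phi_{st}=\mathbb E[w_s\hat y_t\mid q_1,\dots,q_T]$. Causality gives $\phi_{st}=0$ for $s>t$. The entries of the tasks are orthonormal and independent of the queries. Bessel's inequality therefore yields
$$T(\bar G+\lambda\bar F)\ge\sum_{s,t}\Big(\|\phi_{st}-\mathbf 1_{s=t}q_t\|^2+\lambda\|\Phi_s^{(t)}-\phi_{st}\|^2\Big).$$

For $s\le t$, minimizing over $\phi_{st}$ shows that the summand is at least $\mu\|\Phi_s^{(t)}-\mathbf 1_{s=t}q_t\|^2$. For $s>t$ it equals $\mu(1+\lambda)\|\Phi_s^{(t)}\|^2$.

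For each $s$, apply Lemma B.1 with $\omega_t=1+\lambda$ for $t<s$ and $\omega_t=1$ for $t>s$. These weights sum to $\Omega_s$, which proves the lower bound.

### B.3 Construction

Let $(u,v)=(q',q)$ if $p$ is even, and $(u,v)=(q,q')$ if $p$ is odd. Define
$$\kappa(q,q')=d^{-p}\,|v|^p\,\mathrm{He}_p\big(\langle u,v\rangle/|v|\big)\,v .$$
This is a polynomial of degree $2p+1$ that is odd in $q$ and even in $q'$. For independent arguments,
$$\nu:=\|\kappa(q,q')\|^2=\frac{p!\,\mathbb E|v|^{2p+2}}{d^{2p+1}}=\frac{1+O(1/d)}K .$$
On the diagonal, $\kappa(q,q)=\sum_jb_jd^{-j}(|q|^2/d)^{p-j}q$, where $b_j$ is the coefficient of $x^{p-2j}$ in $\mathrm{He}_p(x)$ and $b_0=1$. Hence $\|\kappa(q,q)-q\|=O(d^{-1/2})$.

Put
$$\hat w_s=\frac1M\sum_ix_{s,i}y_{s,i},\qquad a_s=\frac K{K+\Omega_s},\qquad c_s(q)=a_s\langle\hat w_s,\kappa(q,q_s)\rangle .$$
At the final query predict $\sum_{s\le T}c_s(q)$. In block $t$ predict
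$$\hat y_t=(1-\mu)\langle\hat w_t,q_t\rangle+\mu\sum_{s\le t}c_s(q_t).$$
Every monomial is a letter at the predicting position times at most $p+1=(3^L-1)/2$ pairs. By Lemma A.2, one depth-$L$ network makes all these predictions.

First replace each $\hat w_s$ by $w_s$, and let $\Delta_t=\sum_{s\le t}c_s(q_t)-y_t$. Then
$$\hat y_t-y_t=\mu\Delta_t,\qquad\hat Y_t-\hat y_t=(1-\mu)\Delta_t+\sum_{s>t}c_s(q_t).\tag{5}$$
Terms from different tasks are orthogonal, and $\mu^2+\lambda(1-\mu)^2=\mu$. Therefore
$$\bar G+\lambda\bar F=\frac\mu T\sum_s\Big(\|a_s\kappa(q,q)-q\|^2+\Omega_sa_s^2\nu\Big)=\frac\mu T\sum_s\frac{\Omega_s}{\Omega_s+K}+O(d^{-1/2}).$$

Now restore $\hat w_s$. The errors $\hat w_s-w_s$ have covariance $\frac{d+1}MI_d$. They are independent of the queries, and uncorrelated with each other and with the tasks. In each prediction, the squared norms of their coefficients sum to $O(1)$, because $\sum_{s\ne t}a_s^2\nu\le K\nu/4$. They therefore add $O(d/M)$ to the objective. This proves Theorem 4.1. ∎

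### B.4 Proof of Corollary 4.2

The average of $K/(K+\Omega_s)$ converges to $\int_0^1a(x)\,dx$, where $a(x)=(1+\theta+\lambda\theta x)^{-1}$. This gives the stated limit, which we call $V(\lambda)$.

As $\lambda\to0$, $V(\lambda)/\lambda\to\theta/(1+\theta)$. If $\bar G\to0$, then $\liminf\bar F\ge V(\lambda)/\lambda$ for every $\lambda$. Conversely, take near-optimal networks and let $\lambda\to0$ slowly enough as $d$ grows. Then $\bar G\to0$ and $\limsup\bar F\le\theta/(1+\theta)$. ∎

It remains to verify conclusion (3) of Section 4.1. By (5), the limiting forgetting of task $t\approx xT$ in our construction is
$$(1+\lambda)^{-2}\Big[(1-a(x))^2+\theta\int_0^xa^2\Big]+\theta\int_x^1a^2 .$$
Its derivative is $\theta a^2\big[(1+2\lambda(1-a))/(1+\lambda)^2-1\big]$, which is negative.

## C Proof of Theorem 4.3

**Lower bound.** Suppose $\bar G,\bar F\le\varepsilon$. Let $D=3^L$, and take $\Phi_s$ from Section B.2. The triangle inequality and Bessel's inequality give
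$$4\varepsilon\ge\frac1{dT}\sum_t\mathbb E(\hat Y_t-y_t)^2\ge\frac1T\sum_{s,t}\|\Phi_s^{(t)}-\mathbf 1_{s=t}q_t\|^2 .$$
In the terms indexed by $t$, condition on $q_t=u$. For each $s$ and $u$, apply Lemma A.3 to each coordinate of $\Phi_s(u;\cdot)$, with $c$ the corresponding coordinate of $u$. This gives
$$4\varepsilon\ge\mathbb E\Big[\frac{|u|^2}d\Big(1-\frac{N_D(u)}T\Big)_+\Big].$$

Choose $A>3$ and $\delta\in(0,1)$ with $(1-3/A)(1-\delta)>4\varepsilon$, and take $c$ from Lemma A.4(2). Since $\mathbb E|u|^4\le3d^2$, the event $|u|^2>Ad$ contributes at most $3/A$ to $\mathbb E|u|^2/d=1$. If $T\ge J_d(cD)$, the right side above would thus be at least $(1-3/A)(1-\delta)$, a contradiction. Hence $D^*(d,T)\le c\,3^L$.

**Upper bound.** By Lemma A.4(1), some $D=O_\varepsilon(D^*(d,T))$ has $J_d(D)\ge T/\varepsilon$. Take $Q$ from Lemma A.4(3), and predict
$$\hat y_t=\langle\hat w_t,q_t\rangle,\qquad\hat Y=\sum_sQ\big(|q-q_s|^2/4\big)\,\big\langle\hat w_s,(q+q_s)/2\big\rangle .$$
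Each monomial needs at most $D+2$ pairs, so depth $\log_3D+O(1)$ suffices by Lemma A.2.

We have $\bar G=(d+1)/M\le\varepsilon$. At $q=q_t$, the term $s=t$ equals $\hat y_t$. For $s\ne t$, the vectors $q_t-q_s$ and $q_t+q_s$ are independent. Therefore
$$\bar F=\Big(1+\frac{d+1}M\Big)\frac{T-1}{2J_d(D)}\le\varepsilon .$$
The last claim of the theorem follows from Lemma A.4(4). ∎

## D Proof of Theorem 4.4

Let $X\in\mathbb R^{k\times d}$ have the reminder inputs $x_1,\dots,x_k$ as rows. Treat their labels $y\in\mathbb R^k$ as free variables, and write $w=(w_1,\dots,w_T)$. Define $\Psi(X,y,w)=\mathbb E[x\hat Y]$, averaging over the fresh query $x$ and over the $T$ blocks given $w$. Bessel's inequality gives
$$\bar R\ge\frac1{dT}\sum_\tau\mathbb E\,|\Psi(X,Xw_\tau,w)-w_\tau|^2.\tag{6}$$

Given $w$, the examples are independent centered Gaussian vectors. Their covariance entries are constants, entries of some $w_s$, or some $|w_s|^2$. By Wick's formula, $\Psi$ is a polynomial in $X$, $y$, the $w_s$ and the $|w_s|^2$.

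Give entries of $X$ and $y$ weight $1$. Give entries of $w_s$ weight $2$, and regard $|w_s|^2$ as a separate variable of weight $2$. Every contributing monomial of $\hat Y$ contains an entry of $x$, so $\Psi$ has weight at most $3^L-1$.

### D.1 Part (a)

Condition on $X$. Split $w_s=u_s+v_s$, where $u_s$ lies in the row space of $X$, identified with $\mathbb R^k$, and $v_s$ is orthogonal to it. Put
$$g_s(u;u_1,\dots,u_T)=\frac{\mathbb E_v\langle\Psi(X,Xu,w),v_s\rangle}{d-k}.$$
This has degree at most $D=3^L$ in $u_1,\dots,u_T$. The random vectors $v_s/\sqrt{d-k}$ are orthonormal. Bessel's inequality and then Lemma A.3, conditionally on $u_\tau=u$, give
$$\bar R\ge\frac{d-k}{dT}\sum_{s,\tau}\mathbb E\big(g_s|_{u=u_\tau}-\mathbf 1_{s=\tau}\big)^2\ge\Big(1-\frac kd\Big)\,\mathbb E\Big(1-\frac{N_D(u)}T\Big)_+ ,\tag{7}$$
where $u\sim\mathcal N(0,I_k)$. Since $\mathbb EN_D(u)=\binom{k+D}{k}$, part (a) follows.

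### D.2 Lower bound in part (b)

**Reduction to $k$ dimensions.** Average $\Psi$ over $O(d)$ so that it becomes equivariant. This does not increase its weight. By Jensen's inequality, it does not increase the right side of (6) either.

The first fundamental theorem for $O(d)$ says that an invariant polynomial of several vectors is a polynomial in their inner products (Weyl, 1939). Applying it to each multihomogeneous part of $\langle\Psi,x\rangle$ gives
$$\Psi=\sum_sg_sw_s+\sum_ig_i'x_i .$$
The coefficients are polynomials in $y$, the $|w_s|^2$ and the inner products. Each $g_s$ has weight at most $3^L-3$, and $\langle x_i,w_s\rangle$ has weight $3$.

Write the Gram matrix of $w_1,\dots,w_T,x_1,\dots,x_k$ as $dI+\sqrt d\,\xi$. As $d\to\infty$, the entries of $\xi$ on and above the diagonal converge, with all moments, to independent nondegenerate centered Gaussians. They include the vectors $u_s=Xw_s/\sqrt d$, whose limits are standard. Under cue $\tau$ we have $y=\sqrt d\,u_\tau$, and
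$$\frac1d\,\mathbb E|\Psi-w_\tau|^2=\mathbb E\big[\gamma(\xi)^\top(I+\xi/\sqrt d)\,\gamma(\xi)\big],\qquad\gamma=\big((g_s-\mathbf 1_{s=\tau})_s,\ (g_i')_i\big).$$

The vector $\gamma$ lies in a finite-dimensional space of polynomials that depends only on $k$, $T$ and $L$. On that space, the displayed quadratic form converges to the positive definite form $\mathbb E|\gamma|^2$, taken under the Gaussian limit. It is therefore at least $1-o(1)$ times that form, uniformly over networks and $M$.

Under the limit law, drop the $g_i'$ and average the $g_s$ over all entries of $\xi$ other than $u_1,\dots,u_T$, keeping $q=y/\sqrt d$ free. We obtain polynomials $g_s(q;u_1,\dots,u_T)$ whose monomials satisfy
$$\deg_q+3\deg_u\le3^L-3\le4p'+2,\tag{8}$$
and, for independent standard Gaussian $u_1,\dots,u_T$,
$$\bar R\ge(1-o(1))\,\frac1T\sum_s\Big[\mathbb E\big(g_s^{(s)}-1\big)^2+\sum_{t\ne s}\mathbb E\big(g_s^{(t)}\big)^2\Big].$$

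**The scalar version of Lemma B.1.** Run the proof of Lemma B.1 for $\Phi=g_s$, with $u_t$ in place of $q_t$. Use the target $1$, the ordinary $L^2$ norm, $\omega_t=1$, $a=\mathbb E\Phi^{(1)}$, $\ell(f)=\mathbb Ef(u,u)$ and $n=n'=p'$.

- Step 1 is unchanged.
- In Step 2, $\ell$ vanishes except on the components $(j,j)$, where its squared norm is $\binom{k+j-1}{j}$. Such a component of $A_t$ or $B_t$ requires a monomial of weight at least $4j$, so $j\le p'$ by (8). The components with $j<p'$ contribute $p'K'/k$ in total. Thus (2) holds with $K'$ in place of $K$ and $\rho^2=p'/k$.
- In Step 3, only (3) needs a new justification. If $\alpha=0$ or $\beta=0$, then (3) is immediate in every degree. Otherwise, at least one of $u_1,u_r$ was not substituted for $q$ and carries weight $3$. The term then requires weight at least $3p'+|\alpha|+|\beta|+2$. By (8), $|\alpha|+|\beta|\le p'$, so (3) holds.
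- Step 4 is unchanged, using $K'\ge k$ when $p'\ge1$.

Each bracket is therefore at least $(T-1)/(T-1+K')-O_L(k^{-1/2})$.

### D.3 Upper bound in part (b), and part (c)

For a scalar polynomial $\kappa$ on $\mathbb R^k\times\mathbb R^k$, consider the prediction
$$\hat Y=\sum_s\kappa\big(y/\sqrt d,\ X\hat w_s/\sqrt d\big)\,\langle\hat w_s,x\rangle .$$
Let $M\to\infty$, so that $\hat w_s\to w_s$ in all moments, and then let $d\to\infty$. By the moment convergence in Section D.2,
$$\bar R\to\mathbb E(\kappa(q,q)-1)^2+(T-1)\,\mathbb E\kappa(q,u)^2,\tag{9}$$
where $q,u$ are independent $\mathcal N(0,I_k)$ vectors.

For (b), take
$$\kappa(q,u)=a\,k^{-p'}|q|^{p'}\mathrm{He}_{p'}\big(\langle q,u\rangle/|q|\big),\qquad a=\frac{K'}{K'+T-1}.$$
A factor $\langle y,X\hat w_s\rangle$ costs two pairs, and a factor $|y|^2$ costs one. The prediction thus needs at most $2p'+1\le(3^L-1)/2$ pairs, and Lemma A.2 applies. The moment computation of Section B.3 shows that the limit in (9) equals
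$$(1-a)^2+\frac{(T-1)a^2}{K'}+O_L(k^{-1/2})=\frac{T-1}{T-1+K'}+O_L(k^{-1/2}).$$

For the upper bound in (c), choose $D=O_\varepsilon(D^*(k,T))$ with $J_k(D)\ge T/\varepsilon$. Take $\kappa(q,u)=Q(|q-u|^2/4)$ with $Q$ from Lemma A.4(3). The limit in (9) is then $(T-1)/J_k(D)\le\varepsilon$. A factor $|y-X\hat w_s|^2$ costs at most three pairs, so depth $\log_3D+O(1)$ suffices.

For the lower bound in (c), choose $A>1$ and $\delta\in(0,1)$ with $(1-1/A)(1-\delta)>\varepsilon$, and take $c$ from Lemma A.4(2). If $T\ge J_k(c\,3^L)$, then (7) and Markov's inequality give $\liminf_{d\to\infty}R_L(d,k,T)>\varepsilon$. Hence any sufficient depth satisfies $D^*(k,T)\le c\,3^L$. ∎
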